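# Identifiability of bidimensionally linked matrices: an all-or-nothing law

Claude

*Autonomous unpublished manuscript*

## Abstract

Linked matrix factorizations such as BIDIFAC+ report which patterns of variation are shared by which omics platforms and which cohorts. We determine exactly when noisy data can support such conclusions. The setting is a grid of matrices with Gaussian noise, dimensions proportional to $n$, and an arbitrary signal of fixed rank. The signal splits canonically into irreducible parts, and each part has a strength $\rho$, the spectral norm of its blockwise Kronecker square. Two signals can be distinguished with vanishing error if and only if their parts with $\rho\ge1$ differ by more than rotations within the row sets and column sets. Away from $\rho=1$, we estimate these parts, up to such rotations, at the optimal rate $n^{-1/2}$. For almost every signal whose modules form a connected pattern over more than one block, there is only one part. Then either every module and its rank can be recovered, including modules far too weak to appear in the spectrum of any submatrix, or the data cannot be reliably distinguished from noise.

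## 1 Introduction

Large molecular studies often measure several omics platforms on several cohorts. The result is a grid of matrices that share rows within a platform and columns within a cohort. Lock, Park and Hoadley (2022) proposed BIDIFAC+ for such data. It writes the signal as a sum of low-rank *modules*, each confined to some of the platforms and some of the cohorts. The scientific conclusions are statements about this structure: for example, that the patterns separating breast cancer subtypes appear on four platforms but in no other cancer.

Whether data can support such statements is a question of identifiability. Lock et al. (2022) give sufficient conditions for their penalized fit to be unique, and they ask for conditions that are necessary and sufficient. A unique fit need not reflect the signal, however. We therefore pose the question for the noisy model itself: which linked signals can be told apart, by any method?

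In this article we answer that question in the regime that motivates the BIDIFAC+ penalties, where the singular values of signal and noise have the same order. Theorem 1 classifies all pairs of signals, with no assumption of orthogonality, linear independence or separation. Theorem 2 estimates the identifiable portion of the signal at the optimal rate, away from the critical boundary. Corollary 1 translates these results into recovery of the modules and their ranks.

The answer differs from that for a single matrix, where each component faces its own detection threshold. In linked data, a vector correlated with one signal direction can be carried, by multiplication with individual blocks, to every direction connected to it by nonzero inner products. A weak component therefore inherits identifiability from a strong one to which it is not orthogonal. Orthogonality, which many decompositions impose to obtain uniqueness, is precisely what prevents this borrowing of strength.

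## 2 Formal framework and notation

We observe $X_{ij}=S_{ij}+E_{ij}$, of size $M_i\times N_j$, for $i=1,\dots,I$ and $j=1,\dots,J$. The noise entries are independent Normal$(0,1)$. The letters $p,q$ denote either a row set $i$ or a column set $j$, and $p\sim q$ means that one is a row set and the other a column set. Set $p$ has size $n_p$. We fix $I$ and $J$, and let $n_p/n\to\gamma_p\in(0,\infty)$.

Let $\Phi_i$ be an orthonormal basis for the column space of $[S_{i1}\cdots S_{iJ}]$. Let $\Phi_j$ be one for the row space of the stacked blocks $S_{1j},\dots,S_{Ij}$. Thus $\Phi_p$ is $n_p\times d_p$, and $S_{ij}=\sqrt n\,\Phi_iA_{ij}\Phi_j^T$ for a small matrix $A_{ij}$. In symmetric form,

$$
Y=\frac1{\sqrt n}\begin{bmatrix}0&X\\X^T&0\end{bmatrix}=\Phi A\Phi^T+W,\qquad \Phi=\operatorname{diag}(\Phi_p). \tag{1}
$$

Here $W$ is the noise. The matrix $A$ is symmetric, its blocks $A_{pq}$ vanish unless $p\sim q$, and each $(A^2)_{pp}$ is positive definite. We call such a matrix a *core*, of dimension $d=\sum_pd_p$. The core is fixed as $n$ grows. The empty core corresponds to pure noise.

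Two cores are *equivalent*, $A\cong B$, if $B=OAO^T$ for a block-diagonal orthogonal $O$. Up to equivalence, the core records everything about the signal that is unchanged by rotations within the row sets and column sets. This includes the ranks and singular values of all submatrices of blocks, and the angles between their row and column spaces.

Let $P_A$ be the law of the data when the $\Phi_p$ are independent and uniformly distributed. An impossibility result under $P_A$ also holds in the worst case over $\Phi$. Conversely, a procedure that works under $P_A$ works for every fixed $\Phi$ after the sets are randomly rotated. Two sequences of laws are *mutually contiguous* if any events with vanishing probability under one have vanishing probability under the other. No test between such laws has vanishing error.

We write $\|\cdot\|$ for the spectral norm. Tuples of matrices $Q=(Q_p)$ carry the inner product $\sum_p\operatorname{tr}(Q_p^TQ'_p)$ and its norm $\|\cdot\|_F$. For subsets $R$ of the row sets and $C$ of the column sets, $A[R,C]$ is the corresponding submatrix, and $\gamma_R=\sum_{i\in R}\gamma_i$, $\gamma_C=\sum_{j\in C}\gamma_j$.

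## 3 Existing identifiability and threshold results

The JIVE (Lock et al., 2013), SLIDE (Gaynanova and Li, 2019) and DIVAS (Prothero et al., 2024) decompositions use orthogonality to identify a noiseless signal. For bidimensional data (Park and Lock, 2020), Lock et al. (2022) and Lock (2024) combine linear independence with minimization of a penalty. In noise, Song, Yang and Ma (2026) give minimax rates for a shared subspace. Kim and Jung (2026) test for joint components, assuming that every component is above the spectral threshold of its own block.

For one $M\times N$ matrix, a signal singular value $s$ produces an outlier when $s^2>\sqrt{MN}$ (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). We call this the BBP threshold. Contiguity below it is studied by Onatski, Moreira and Hallin (2013), Perry et al. (2018), and Banerjee and Ma (2018).

The closest work concerns detection and weak recovery with several views. Rossetti and Reeves (2023) obtain a message-passing threshold of the same Kronecker type as ours, with known coupling matrices. Baharav et al. (2025) find the threshold for an optimally weighted stacked SVD and estimate the weights. Yang, Sen and Lu (2026) give sharp spectral thresholds for correlated Wigner views. Du, Hu and Lepsveridze (2026) treat two views of rank one. They attain the threshold by a grid search, estimate the two signal strengths consistently, and leave adaptation to more views open. To our knowledge, no earlier result classifies distinguishable linked signals or recovers their entire geometry down to the threshold.

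## 4 Irreducible parts

Call $\mathcal H=\bigoplus_p\mathcal H_p$, with $\mathcal H_p\subseteq\mathbb R^{d_p}$, *invariant* if $A_{pq}\mathcal H_q\subseteq\mathcal H_p$ for all $p,q$. A nonempty core is *irreducible* if it has no proper nonzero invariant subspace. Since $A$ is symmetric, orthogonal complements of invariant subspaces are invariant. Hence

$$A\cong A^{(1)}\oplus\cdots\oplus A^{(m)}$$

with irreducible summands, which we call the *parts* of $A$. They are unique up to order and equivalence. This follows from the Jordan–Hölder theorem, because polar decomposition turns a block-diagonal similarity between symmetric matrices into an orthogonal one.

For two symmetric block arrays $A$ and $B$, define the self-adjoint operator

$$
(\mathcal K_{A,B}Q)_p=\sum_{q\sim p}(\gamma_p\gamma_q)^{-1/2}A_{pq}Q_qB_{qp}. \tag{2}
$$

Changing the sign of $Q_j$ on all column sets shows that its spectrum is symmetric about zero. The *strength* of $A$ is $\rho(A)=\|\mathcal K_{A,A}\|$. In terms of the original signal,

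$$
\rho(A)=\lim_{n\to\infty}\left\|\left[\frac{S_{ij}\otimes S_{ij}}{\sqrt{M_iN_j}}\right]_{i\le I,\,j\le J}\right\|. \tag{3}
$$

**Proposition 1.**

1. *$\|\mathcal K_{A,B}\|\le\{\rho(A)+\rho(B)\}/2$. The inequality is strict if $A$ and $B$ are irreducible and inequivalent.*
2. *$\rho(A\oplus B)=\max\{\rho(A),\rho(B)\}$.*
3. *$\rho(A)\ge\|A[R,C]\|^2/\sqrt{\gamma_R\gamma_C}$ for all nonempty $R$ and $C$.*

The proof is a Perron–Frobenius argument in the spirit of Evans and Høegh-Krohn (1978). By the last statement, $\rho(A)>1$ whenever some submatrix is above its BBP threshold.

Let $A_+$ be the sum of the parts with $\rho\ge1$, and let $A_-$ be the sum of the others.

## 5 Identifiability

**Theorem 1.** *Let $A$ and $B$ be any two cores.*

1. *If $A_+\cong B_+$, then $P_A$ and $P_B$ are mutually contiguous.*
2. *Otherwise, there is a test of $P_A$ against $P_B$ whose two error probabilities tend to zero.*

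Thus a feature of the core is identifiable exactly when it is a function of $A_+$. The critical value $\rho=1$ is included, and nothing is assumed about how the signal is shared. In particular, the theorem covers sharing patterns that do not fill a complete submatrix, which Lock et al. (2022) raised as a further problem.

The test uses weighted cycle counts, as in Mossel, Neeman and Sly (2015) and Banerjee and Ma (2018). The key point is that, by Proposition 1, the contributions of inequivalent parts cannot cancel.

## 6 Estimation

The estimator requires an upper bound $D$ on the dimension of $A_+$ and a margin $\delta>0$. It uses no other information about the ranks or the modules.

### 6.1 Splitting the data

Let $\omega_0=(1+\delta/2)/(1+\delta)$, and divide $1-\omega_0$ equally among $\omega_1,\dots,\omega_{D+3}$. Generate independent copies $W'_0,\dots,W'_{D+3}$ of the noise, and set

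$$Y^{(t)}=Y+\omega_t^{-1/2}W'_t-\sum_s\omega_s^{1/2}W'_s .$$

Computing covariances shows that $Y^{(t)}=\Phi A\Phi^T+\omega_t^{-1/2}W^{(t)}$, where the $W^{(t)}$ are independent copies of $W$. This is Gaussian data splitting (see Rasines and Young, 2023).

### 6.2 Templates

A *template* is a symmetric array $T$ of $D\times D$ blocks that vanish unless $p\sim q$. It plays the role of the binary row and column indicators of a module. Choose $\tau\in(0,1)$ and a small $\epsilon>0$ such that

$$
\tau^{1/2}-\epsilon\sqrt{IJ/\textstyle\min_p\gamma_p}>(1+\delta/2)^{-1/2}. \tag{4}
$$

Let $\mathcal T$ be a finite $\epsilon$-net, in spectral norm, of the compact set $\{T:\rho(T)\le\tau\}$. For $T\in\mathcal T$, define a symmetric operator on tuples $x=(x_p)$ of $n_p\times D$ matrices by

$$
(H_Tx)_p=x_p+\frac1{\gamma_p}\,x_p\sum_{q\sim p}T_{pq}T_{qp}-\sum_{q\sim p}\sqrt{\frac{\omega_0}{\gamma_p\gamma_q}}\;Y^{(0)}_{pq}x_qT_{qp}. \tag{5}
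$$

In (5), $\gamma_p$ stands for $n_p/n$. This is a matrix-weighted form of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014). Searching over a grid follows Du et al. (2026).

### 6.3 Algorithm

1. For each $T\in\mathcal T$, compute the $D^2$ eigenvectors of $H_T$ with the smallest eigenvalues. Let $Z_p^{(0)}$ concatenate the matrices $x_p$ from all these eigenvectors.
2. For $t=1,\dots,D$, set
$$Z_p^{(t)}=\big[Z_p^{(t-1)},\ (Y_{pq}^{(t)}Z_q^{(t-1)})_{q\sim p}\big]\,\Omega_p^{(t)},$$
where $\Omega_p^{(t)}$ has $D$ columns and new independent Normal$(0,1)$ entries.
3. Form $\Psi_p=[Y_{pq}^{(D+1)}Z_q^{(D)}]_{q\sim p}$ and $\Psi_p'=[Y_{pq}^{(D+2)}Z_q^{(D)}]_{q\sim p}$.
4. Let $\Lambda_p$ and $\Gamma_p$ hold the eigenvalues above $n^{-1/4}$, and their eigenvectors, of $(\Psi_p^T\Psi'_p+\Psi_p'^T\Psi_p)/2$. Set $\hat\Phi_p=\Psi_p\Gamma_p\Lambda_p^{-1/2}$.
5. Return $\hat A_{pq}=\hat\Phi_p^TY_{pq}^{(D+3)}\hat\Phi_q$.

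Step 1 finds some correlation with each part. Step 2 spreads it to all directions of that part. Steps 3–5 recover the core from inner products, as in the realization of linear systems (Ho and Kalman, 1966).

### 6.4 Convergence

**Theorem 2.** *Suppose that $A_+$ has dimension at most $D$ and that no part of $A$ has strength in $[1,1+\delta)$. Under $P_A$, with probability tending to one, $\hat A$ has the same block dimensions as $A_+$. Moreover,*

$$\min_O\|\hat A-OA_+O^T\|=O_P(n^{-1/2}),$$

*where $O$ ranges over block-diagonal orthogonal matrices.*

The rate is optimal. Replacing $A$ by $(1+n^{-1/2})A$ moves the mean of $X$ by a bounded amount in Frobenius norm, which gives a contiguous law. If $A_+$ is nonempty, no estimator has error $o_P(n^{-1/2})$ under both.

For fixed $I,J,D,\delta$, the algorithm uses a bounded number of eigendecompositions of order $O(n)$. The size of $\mathcal T$ does not depend on $n$, but it is exponential in $IJD^2$. Steps 2–5 require no search.

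## 7 Modules

In the BIDIFAC+ model the core has the form $[A_{ij}]=UV^T=\sum_{l=1}^ru_lv_l^T$. Component $l$ has *support* $R_l\times C_l$: its block $u_{l,i}$ vanishes for $i\notin R_l$, and $v_{l,j}$ vanishes for $j\notin C_l$.

Call the factorization *independent* if $\{u_{l,i}:i\in R_l\}$ is linearly independent for each $i$, and $\{v_{l,j}:j\in C_l\}$ is linearly independent for each $j$. These are the independence conditions of Lock et al. (2022). The module for $R\times C$ is the sum of the components with that support, and $r(R,C)$ is their number.

**Proposition 2.** *Suppose that $A$ has an independent factorization.*

1. *Every independent factorization has the same module ranks. For nonempty $R$ and $C$,*
$$
r(R,C)=\sum_{R'\subseteq R}\ \sum_{C'\subseteq C}(-1)^{|R\setminus R'|+|C\setminus C'|}\operatorname{rank}A[(R')^c,(C')^c]. \tag{6}
$$
2. *The module matrices are the same in every independent factorization if and only if no two distinct supports that occur satisfy $R\subseteq R'$ and $C\supseteq C'$.*
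3. *If $A\cong A'\oplus A''$, then both summands have independent factorizations, and their module ranks add to those of $A$.*

This is an elementary instance of the Krull–Schmidt theory of quiver representations (see Krause, 2008). It shows that module ranks are well defined without a penalty or an orthogonality constraint.

For given supports, the core is determined up to equivalence by the Gram matrices of $\{u_{l,i}:i\in R_l\}$ and $\{v_{l,j}:j\in C_l\}$. These range over positive definite matrices. Join two components if they share a row set or a column set. Call the supports *connected* if this graph is connected and the supports are not all one and the same single block. Any pattern that includes a global module is connected when $IJ>1$.

**Proposition 3.** *If the supports are connected, then the core is irreducible for Lebesgue-almost every choice of the Gram matrices.*

Define $\hat r(R,C)$ by (6), replacing each rank by the number of singular values above $n^{-1/4}$ in the corresponding submatrix of $\hat A$. By Theorem 2 and Weyl's inequality, these counts equal the ranks for $A_+$ with probability tending to one. Combining the results above gives the following.

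**Corollary 1 (all or nothing).** *Under the conditions of Theorem 2 and Proposition 2, $\hat r$ equals the module ranks of $A_+$ with probability tending to one. If the supports are connected, then for almost every choice of the Gram matrices one of the following holds.*

1. *$\rho(A)>1$. Then, for any $D\ge d$ and $\delta\le\rho(A)-1$, the support and rank of every module are recovered with probability tending to one.*
2. *$\rho(A)<1$. Then the data are mutually contiguous with pure noise.*

*The first case holds whenever a single submatrix is above its BBP threshold.*

## 8 Examples

### 8.1 Two platforms

Let $I=2$, $J=1$ and $M_1=M_2=N_1=n$. Take $S_{i1}=\sqrt n\,\theta_iu_iv_i^T$ with unit vectors and $v_1^Tv_2=c\in[0,1)$. There are two individual modules and no joint module. The core is irreducible exactly when $c>0$.

Suppose that $\theta_1>1$ and that $\theta_2<1$ is as small as we like. If $c=0$, the second module is undetectable. If $c>0$, Theorem 2 estimates $\theta_2$ and $c$ at rate $n^{-1/2}$, and Corollary 1 correctly declares the weak module individual rather than joint.

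Next take $\theta_1^4=\theta_2^4=0.9$ and $c=0.4$. Then $\rho^2=0.9(1+c^2)=1.044$, so both modules are recovered. Yet each block is below its BBP threshold, and so is the stacked matrix, because $0.9(1+c)^2<2$. Every submatrix of the data therefore has norm $(1+o_P(1))\lambda_k$, where $\lambda_k$ is its default BIDIFAC+ penalty. If the penalties are inflated by any fixed factor greater than one, the BIDIFAC+ solution is zero with probability tending to one.

### 8.2 Independent random factors

The simulations of Lock et al. (2022) draw independent Gaussian factors. On our scale their Gram matrices are within $O_P(n^{-1/2})$ of diagonal, and such a perturbation preserves contiguity. Each component is then a part by itself, and (3) gives

$$\rho^2=\lim\Big(\sum_i\|u_i\|^4/M_i\Big)\Big(\sum_j\|v_j\|^4/N_j\Big)$$

for a component $uv^T$ of $S$. When the factor entries have constant variance over the support, $\rho=1$ is the BBP threshold of that support. So the default BIDIFAC+ penalty corresponds to the exact identifiability boundary in this model, although it does not in general.

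## 9 Discussion

The identifiable content of a linked signal is $A_+$, up to rotations within the row sets and column sets. For generic connected signals this is everything or nothing. A module that is absent from the spectrum of every submatrix may still be identifiable. Conversely, a claim that a pattern is specific to one cohort is always a claim about $A_+$, since weak orthogonal parts cannot be excluded.

Our results assume Gaussian noise of known variance, with $I$, $J$ and the core fixed. A very weak module may require a large $n$. Theorem 2 excludes parts of strength exactly one, and it estimates the geometry of the signal rather than the high-dimensional loadings. We have not optimized its variance or the template search. Growing ranks and non-Gaussian noise are natural next steps.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Choose a unit tuple $Q$ with $\langle Q,\mathcal K_{A,B}Q\rangle=\|\mathcal K_{A,B}\|$. Let $G=A\oplus B$, and split

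$$\begin{bmatrix}0&Q_p\\Q_p^T&0\end{bmatrix}=P_p^+-P_p^-$$

into its positive and negative parts. Then $P_p^++P_p^-=\operatorname{diag}(Q'_p,Q''_p)$, where $Q'_p=(Q_pQ_p^T)^{1/2}$ and $Q''_p=(Q_p^TQ_p)^{1/2}$ form unit tuples. Expanding the two quadratic forms gives

$$
2\|\mathcal K_{A,B}\|=\langle Q',\mathcal K_{A,A}Q'\rangle+\langle Q'',\mathcal K_{B,B}Q''\rangle-4\sum_{p\sim q}\frac{\|(P_p^+)^{1/2}G_{pq}(P_q^-)^{1/2}\|_F^2}{\sqrt{\gamma_p\gamma_q}}, \tag{7}
$$

where the sum is over ordered pairs. This proves the inequality.

Suppose that equality holds and that $A,B$ are irreducible. Then $\mathcal K_{A,A}Q'=\rho(A)Q'$. Each term in (2) is positive semidefinite here, so the column spaces of the $Q'_p$ form a nonzero invariant subspace. Hence every $Q'_p$ is positive definite, and likewise every $Q''_p$. Thus $Q_p=O_pQ''_p$ with $O_p$ square and orthogonal.

The column space of $P_p^\pm$ is that of $[O_p^T,\pm\mathrm{Id}]^T$. The last sum in (7) vanishes, so $O_p^TA_{pq}O_q-B_{pq}=0$ for all $p\sim q$. That is, $A\cong B$. This proves statement 1.

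Statement 2 follows because $\mathcal K_{G,G}$ is the direct sum of $\mathcal K_{A,A}$, $\mathcal K_{A,B}$, $\mathcal K_{B,A}$ and $\mathcal K_{B,B}$.

For statement 3, let $a_i$ and $b_j$ be unit vectors parallel to the blocks of a top singular pair of $A[R,C]$, omitting zero blocks. By Cauchy–Schwarz, $\sum(a_i^TA_{ij}b_j)^2\ge\|A[R,C]\|^2$. Take $Q_i=(\gamma_i/\gamma_R)^{1/2}a_ia_i^T$ and $Q_j=(\gamma_j/\gamma_C)^{1/2}b_jb_j^T$, with all other blocks zero. Then $\|Q\|_F^2\le2$ and $\langle Q,\mathcal K_{A,A}Q\rangle\ge2\|A[R,C]\|^2/\sqrt{\gamma_R\gamma_C}$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *If $\rho(A)<1$, then $P_A$ is mutually contiguous with the law $P_0$ of pure noise.*

*Proof.* The likelihood ratio is $f(X)=\mathbb E_S\exp(\langle X,S\rangle-\|S\|_F^2/2)$. For independent signals $S$ and $S'$,

$$\mathbb E_0f^2=\mathbb Ee^{\langle S,S'\rangle},\qquad \mathbb E_0\|\nabla f\|_F^2=\mathbb E\big[\langle S,S'\rangle e^{\langle S,S'\rangle}\big].$$

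Put $G_p=\sqrt{n_p}\,\Phi_p^T\Phi'_p$. Then

$$
|\langle S,S'\rangle|=\Big|\sum_{i,j}\frac n{\sqrt{M_iN_j}}\operatorname{tr}(G_i^TA_{ij}G_jA_{ji})\Big|\le\frac{\rho(A)+o(1)}2\,\|G\|_F^2 .
$$

The $G_p$ are independent scaled corners of uniform orthogonal matrices. For large $n$, $G_p$ has density proportional to $\det(\mathrm{Id}-G_p^TG_p/n_p)^{(n_p-2d_p-1)/2}$ on $\|G_p\|^2<n_p$ (Eaton, 1989, Chapter 7). This function is at most $\exp\{-(1-o(1))\|G_p\|_F^2/2\}$, and its integral has a positive limit. Since $\rho(A)<1$, both expectations above are bounded by a constant $b$. In particular, $P_A$ is contiguous to $P_0$.

For the reverse direction we use a convexity argument of Talagrand (2011). The Paley–Zygmund inequality gives $P_0(f\ge1/2)\ge1/(4b)$. By Markov's inequality, the set

$$\mathcal G=\{f\ge1/2,\ \|\nabla f\|_F\le3b\}$$

then has $P_0$-probability at least $1/(8b)$. Because $\log f$ is convex,

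$$\log f(X)\ge-\log2-6b\operatorname{dist}(X,\mathcal G).$$

By Gaussian concentration, this distance is $O_P(1)$ under $P_0$. Hence $1/f=O_P(1)$, and $P_0$ is contiguous to $P_A$. ∎

*Statement 1.* Write $\Phi=(\Phi_+,\Phi_-)$ according to $A_+\oplus A_-$. Condition on $\Phi_+$, and rotate each set so that $\Phi_+$ occupies its first coordinates. Entries of $Y$ involving these coordinates have the same law under $A$ and $A_+$, and they are independent of the others.

The remaining entries follow model (1), with each $n_p$ reduced by a constant. Their core is $A_-$ in one case and empty in the other. Proposition 1 gives $\rho(A_-)<1$, so Lemma 1 shows that $P_A$ and $P_{A_+}$ are mutually contiguous. The same holds for $B$, and $P_{A_+}=P_{B_+}$.

*Statement 2.* Let $w=(p_1,\dots,p_\ell)$ be a closed walk, $p_1\sim\cdots\sim p_\ell\sim p_1$, of even length $\ell\ge4$. Define

$$
\chi_w(A)=\frac{\operatorname{tr}(A_{p_1p_2}\cdots A_{p_\ell p_1})}{\prod_t\sqrt{\gamma_{p_t}}},\qquad
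\xi_w=\frac{\sum Y[a_1,a_2]\cdots Y[a_\ell,a_1]}{\prod_t\sqrt{n_{p_t}/n}} .
$$

The sum is over distinct indices, with $a_t$ in set $p_t$.

Condition on $\Phi$. With probability tending to one, its entries are $O(\sqrt{\log n/n})$, so the entries of $\Phi A\Phi^T$ are $O(\log n/n)$. Expand each factor of $\xi_w$ into signal and noise.

- The pure signal term is $\chi_w(A)+o(1)$. Indeed, restoring the $O(n^{\ell-1})$ tuples with repeated indices changes it by $o(1)$.
- Consider a term with noise on $k$ edges, where $0<k<\ell$. It has mean zero, and these edges cover $v\ge k+1$ vertices. There are $O(n^v)$ noise monomials, each of variance $n^{-k}$. Up to logarithmic factors, each has coefficient $O(n^{k-v})$, so the term has variance $O(n^{k-v})=o(1)$.
- The pure noise terms have mean zero and are uncorrelated for different lengths. For $w,w'$ of length $\ell$, their covariance tends to the number of the $2\ell$ rotations and reflections that take $w$ to $w'$.

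Put $h_w=\chi_w(A)-\chi_w(B)$, which is invariant under rotations and reflections of $w$. Let

$$
\Xi_L=\sum_{4\le\ell\le L}\frac1{2\ell}\sum_{|w|=\ell}h_w\xi_w,\qquad
\sigma_L^2=\sum_{4\le\ell\le L}\frac1{2\ell}\sum_{|w|=\ell}h_w^2 .
$$

For fixed $L$, the limiting means of $\Xi_L$ under $A$ and $B$ differ by $\sigma_L^2$, and both limiting variances equal $\sigma_L^2$. By Chebyshev's inequality, thresholding at the midpoint gives error probabilities at most $4/\sigma_L^2+o(1)$. It remains to show that $\sigma_L\to\infty$, for then $L$ can be increased slowly with $n$.

Index the equivalence classes of parts by $c$. Let $m_c$ be the multiplicity of $c$ in $A$ minus its multiplicity in $B$. The function $\chi_w$ is additive over direct sums, and $\sum_{|w|=\ell}\chi_w(c)\chi_w(c')=\operatorname{tr}\mathcal K_{c,c'}^\ell$. Hence

$$\sum_{|w|=\ell}h_w^2=\sum_{c,c'}m_cm_{c'}\operatorname{tr}\mathcal K_{c,c'}^{\ell}.$$

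Let $\rho_*=\max\{\rho(c):m_c\ne0\}$. Since $A_+\not\cong B_+$, we have $\rho_*\ge1$. For even $\ell$, the terms with $c=c'$ are nonnegative, and one of them is at least $\rho_*^\ell$. By the strict inequality in Proposition 1, the other terms are $O(\beta^\ell)$ for some $\beta<\rho_*$. The sum is therefore at least $1/2$ for all large even $\ell$, and $\sigma_L^2$ diverges. ∎

### A.3 Proof of Theorem 2

By Theorem 1, $P_A$ is contiguous to $P_{A_+}$. Contiguity preserves both conclusions of the theorem, so we may assume that $A=A_+$. We condition on $\Phi$.

Put $B=\sqrt{\omega_0}A$, whose parts all have strength at least $1+\delta/2$. In Lemmas 2–4, write $W$ for $W^{(0)}$ and fix $T\in\mathcal T$. Define

$$(\mathcal Wx)_p=\sum_{q\sim p}(\gamma_p\gamma_q)^{-1/2}W_{pq}x_qT_{qp},\qquad(\Delta x)_p=\gamma_p^{-1}x_p\sum_{q\sim p}T_{pq}T_{qp}.$$

As in (5), $\gamma_p$ here means $n_p/n$, which changes $\mathcal K$ only by $o(1)$. Then $\mathbb E\mathcal W^2=\Delta$, and

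$$H_T=\mathrm{Id}+\Delta-\mathcal W-\Phi\,\mathcal K_{B,T}\,\Phi^T. \tag{8}$$

**Lemma 2.** *With probability tending to one, $H_T$ has at most $D^2$ eigenvalues below $-n^{-1/5}$.*

*Proof.* We use the following result of Bandeira, Boedihardjo and van Handel (2023; Theorem 2.1 of the arXiv version). Let $G=G_0+\sum_kg_kG_k$, with symmetric $m\times m$ coefficients and independent standard normal $g_k$. Let $G_{\rm free}=G_0\otimes1+\sum_kG_k\otimes s_k$, with free semicircular $s_k$. Put $\sigma^2=\|\sum_kG_k^2\|$ and $v^2=\sup_{\|M\|_F\le1}\sum_k\langle G_k,M\rangle^2$. With probability at least $1-e^{-t^2}$, the spectrum of $G$ lies within a universal constant times $\sqrt{v\sigma}(\log m)^{3/4}+vt$ of the spectrum of $G_{\rm free}$.

Apply this to $G=\mathrm{Id}+\Delta-\mathcal W$, with one $g_k$ for each noise entry. The coefficients have disjoint supports and squared Frobenius norms $O(1/n)$. So $v=O(n^{-1/2})$ and $\sigma=O(1)$.

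As in Lehner (1999), realize $s_k=\ell_k+\ell_k^*$ with $\ell_k^*\ell_{k'}=1\{k=k'\}$. Put $\mathcal L=\sum_kG_k\otimes\ell_k$. Then $\mathcal L^*\mathcal L=\Delta\otimes1$, and so

$$G_{\rm free}=(\mathrm{Id}+\mathcal L)^*(\mathrm{Id}+\mathcal L)\succeq0.$$

Taking $t=\log n$ gives $G\succeq-n^{-1/5}\mathrm{Id}$ with probability tending to one. The last term in (8) has rank at most $dD\le D^2$. ∎

**Lemma 3.** *For a tuple $F$ of $d_p\times D$ matrices, define $x_0=\Phi F$, $x_1=\mathcal Wx_0$ and $x_{t+1}=\mathcal Wx_t-\Delta x_{t-1}$. There is a constant $b$ such that, for each fixed $t\ge1$ and uniformly over unit $F$,*

$$\Phi^Tx_t=o_P(1),\qquad\|x_t\|_F^2\le b\,\tau^t+o_P(1).$$

*Proof.* Take a column $\varphi$ of $\Phi_{p_0}$ and a walk $w=(p_0,\dots,p_t)$ of $t$ steps. Define vectors $y_{\varphi,w}\in\mathbb R^{n_{p_t}}$ by $y_{\varphi,(p_0)}=\varphi$ and

$$
y_{\varphi,wq}=W_{qp_t}y_{\varphi,w}-\gamma_{p_t}1\{p_{t-1}=q\}\,y_{\varphi,w^-}. \tag{9}
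$$

Here $wq$ appends $q$ to the walk, and $w^-$ removes its last step. The last term is absent when $t=0$. We claim that distinct vectors are asymptotically orthogonal, and that $\|y_{\varphi,w}\|^2=\gamma_{p_1}\cdots\gamma_{p_t}+o_P(1)$.

We argue by induction, using Gaussian conditioning as in Bolthausen (2014). Let $\mathcal V_t$ be the span of the vectors with at most $t$ steps, each placed in its own set. Reveal $W$ successively on $\mathcal V_0,\dots,\mathcal V_{t-1}$. This determines the vectors with $t$ steps. Conditionally, the compression of $W$ to $\mathcal V_{t-1}^\perp$ has the law of the compression of an independent copy $W'$.

Let $y=y_{\varphi,w}$ have $t$ steps and end at $p$. By induction it is within $o_P(1)$ of $\mathcal V_{t-1}^\perp$. Let $y'=y_{\varphi',w'}$ have fewer than $t$ steps and end at $q$. By (9),

$$\langle y',W_{qp}y\rangle=\langle W_{pq}y',y\rangle=\langle y_{\varphi',w'p},y\rangle+o_P(1).$$

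This is $o_P(1)$ unless $(\varphi',w'p)=(\varphi,w)$, in which case it is $\gamma_p\|y'\|^2+o_P(1)$. So the projection of $W_{qp}y$ on $\mathcal V_{t-1}$ equals the subtracted term in (9), up to $o_P(1)$. Since $\|W\|=O_P(1)$ and $\mathcal V_{t-1}$ has bounded dimension, it follows that

$$y_{\varphi,wq}=W'_{qp}y+o_P(1).$$

These new vectors are asymptotically orthogonal to all the earlier ones. They also satisfy $\langle W'_{qp}y,W'_{qp'}\tilde y\rangle=\gamma_q1\{p=p'\}\langle y,\tilde y\rangle+o_P(1)$. This proves the claim.

Comparing (9) with the recursion for $x_t$ gives the exact expansion

$$
x_{t,p}=\sum_{\varphi,w}y_{\varphi,w}\,F[\varphi,\cdot]\prod_{s=1}^t\frac{T_{p_{s-1}p_s}}{\sqrt{\gamma_{p_{s-1}}\gamma_{p_s}}}.
$$

The sum is over walks of $t$ steps ending at $p$, and $F[\varphi,\cdot]$ is the row of $F$ indexed by $\varphi$. The claim now gives $\Phi^Tx_t=o_P(1)$ and

$$\|x_t\|_F^2=\sum_p\sqrt{\gamma_p}\,\operatorname{tr}(\mathcal K_{T,T}^tQ)_p+o_P(1),\qquad Q_p=F_p^TF_p/\sqrt{\gamma_p}.$$

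The bound follows from $\rho(T)\le\tau$. It is uniform because $x_t$ is linear in $F$, which ranges over a space of fixed dimension. ∎

Let $\mathcal F_T$ be the span of the eigenvectors of $\mathcal K_{B,T}$ with eigenvalue greater than one. Write $\Theta_p^{(t)}=\Phi_p^TZ_p^{(t)}$.

**Lemma 4.** *There is a constant $c>0$ such that, with probability tending to one,*

$$\sum_p\|(\Theta_p^{(0)})^TF_p\|_F^2\ge c\|F\|_F^2\quad\text{for all }T\in\mathcal T\text{ and }F\in\mathcal F_T. \tag{10}$$

*Proof.* Fix $T$, and write $\mathcal K=\mathcal K_{B,T}$. For a unit $F\in\mathcal F_T$, let $x=x_0+\cdots+x_L$. The recursion telescopes:

$$(\mathrm{Id}+\Delta-\mathcal W)x=x_0-x_{L+1}+\Delta x_L .$$

By Lemma 3 and (8), there is a constant $b_1$, independent of $L$, for which

$$H_Tx=\Phi(F-\mathcal KF)+e,\qquad\|e\|_F\le b_1\tau^{L/2}+o_P(1),\qquad\|x\|_F\le b_1+o_P(1).$$

Also $\Phi^Tx=F+o_P(1)$, and $\langle F,F-\mathcal KF\rangle\le-c_1$ for some $c_1>0$. Hence

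$$\langle x,H_Tx\rangle\le-c_1+b_1^2\tau^{L/2}+o_P(1).$$

Let $\Pi$ project onto the eigenvectors of $H_T$ with eigenvalue below $-n^{-1/5}$. Then

$$\langle x,H_Tx\rangle\ge-\|x\|_F\|\Pi H_Tx\|_F-n^{-1/5}\|x\|_F^2 .$$

For a large fixed $L$, these bounds give $\|\Pi\Phi(F-\mathcal KF)\|_F\ge c_1/(2b_1)$ for all unit $F\in\mathcal F_T$, with probability tending to one. The map $\mathrm{Id}-\mathcal K$ is a bijection of $\mathcal F_T$. So $\|\Pi\Phi F\|_F\ge c_2\|F\|_F$ on $\mathcal F_T$, for some $c_2>0$.

By Lemma 2, step 1 of the algorithm collects a basis of eigenvectors for the range of $\Pi$. For each such eigenvector $z$, we have $\langle z,\Phi F\rangle=\sum_p\operatorname{tr}(z_p^T\Phi_pF_p)$, and $z_p^T\Phi_pF_p$ is a submatrix of $(\Theta_p^{(0)})^TF_p$. Cauchy–Schwarz and a union bound over $\mathcal T$ give (10). ∎

*The initial vectors generate the core.* Let $\mathcal S$ be the compact set of tuples $\Theta^{(0)}$ that satisfy (10) and $\|\Theta^{(0)}\|_F^2\le|\mathcal T|D^2$. The algorithm produces a member of $\mathcal S$ with probability tending to one. We show that, for each member of $\mathcal S$, the smallest invariant subspace containing its columns is all of $\mathbb R^d$.

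If it were not, its orthogonal complement would contain an irreducible invariant subspace $\mathcal H$. Let $B'$ be the restriction of $B$ to $\mathcal H$, so that $\rho(B')\ge1+\delta/2$. Pad $\{\tau/\rho(B')\}^{1/2}B'$ with zeros to obtain a template $T^*$. Then

$$\rho(T^*)=\tau,\qquad\|\mathcal K_{B',T^*}\|=\{\tau\rho(B')\}^{1/2}.$$

Choose $T\in\mathcal T$ within $\epsilon$ of $T^*$. Since $\|B'_{pq}\|^2\le\rho(B')\sqrt{\gamma_p\gamma_q}$, condition (4) gives

$$\|\mathcal K_{B',T}\|\ge\rho(B')^{1/2}\Big(\tau^{1/2}-\epsilon\sqrt{IJ/\textstyle\min_p\gamma_p}\Big)>1 .$$

The spectrum is symmetric, so some nonzero $F\in\mathcal F_T$ has all its columns in $\mathcal H$. For this $F$ the left side of (10) is zero, a contradiction.

*Step 2 reaches every direction.* We repeatedly use the following fact. If $P$ and $Q$ have boundedly many columns, have norm $O_P(1)$, and are independent of $W^{(t)}$, then

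$$P^TW^{(t)}_{pq}Q=O_P(n^{-1/2}). \tag{11}$$

Each $Z^{(t)}$ has norm $O_P(1)$, so

$$\Theta_p^{(t)}=\big[\Theta_p^{(t-1)},\ (A_{pq}\Theta_q^{(t-1)})_{q\sim p}\big]\Omega_p^{(t)}+O_P(n^{-1/2}).$$

Consider this recursion without its error term, started in $\mathcal S$. Because $d_p\le D$, multiplication by $\Omega_p^{(t)}$ preserves the column space almost surely. The column spaces therefore increase until they form an invariant subspace, which takes at most $D$ steps. By the preceding paragraphs, every $\Theta_p^{(D)}$ then has full row rank almost surely.

By continuity and the compactness of $\mathcal S$, the probability that its smallest singular value is below $\eta$ tends to zero with $\eta$, uniformly over $\mathcal S$. Restoring the error term, we obtain

$$\{\Theta_p^{(D)}(\Theta_p^{(D)})^T\}^{-1}=O_P(1).$$

*Steps 3–5 recover the core.* Put $K_p=[A_{pq}\Theta_q^{(D)}]_{q\sim p}$. Since $(A^2)_{pp}$ is positive definite, $(K_pK_p^T)^{-1}=O_P(1)$. By (11),

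$$\Phi_p^T\Psi_p=K_p+O_P(n^{-1/2}),\qquad\Psi_p^T\Psi'_p=K_p^TK_p+O_P(n^{-1/2}).$$

By Weyl's inequality, step 4 retains exactly $d_p$ eigenvalues with probability tending to one, and $\Lambda_p^{-1}=O_P(1)$. The square matrix $\tilde O_p=K_p\Gamma_p\Lambda_p^{-1/2}$ then satisfies

$$\tilde O_p^T\tilde O_p=\mathrm{Id}+O_P(n^{-1/2}),\qquad\Phi_p^T\hat\Phi_p=\tilde O_p+O_P(n^{-1/2}).$$

A last use of (11) gives $\hat A_{pq}=\tilde O_p^TA_{pq}\tilde O_q+O_P(n^{-1/2})$. Replacing each $\tilde O_p$ by its orthogonal polar factor completes the proof. ∎

### A.4 Proof of Proposition 2

By independence, the nonzero columns of $U$ restricted to any collection of row sets are linearly independent. The same holds for $V$ and the column sets. Hence

$$\operatorname{rank}A[(R')^c,(C')^c]=\#\{l:R_l\not\subseteq R',\ C_l\not\subseteq C'\}.$$

For nonempty $R$, we have $\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}1\{R_l\not\subseteq R'\}=-1\{R_l=R\}$. Multiplying this by its analogue for columns and summing over $l$ gives (6).

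Write $l\preceq m$ if $R_l\subseteq R_m$ and $C_l\supseteq C_m$. Let $\mathcal E$ be the algebra of $r\times r$ matrices $g$ with $g[l,m]=0$ unless $l\preceq m$. Restriction to the components present in a given row set or column set is multiplicative on $\mathcal E$. Therefore, for invertible $g\in\mathcal E$, the pair $(Ug,Vg^{-T})$ is an independent factorization with the same supports.

Conversely, index any other independent factorization so that its supports agree with the given ones, which is possible by (6). Since $U$ and $V$ have full column rank, it equals $(Ug,Vg^{-T})$ for some invertible $g$. Column $m$ of $Ug$ vanishes outside $R_m$, so independence forces $R_l\subseteq R_m$ whenever $g[l,m]\ne0$. Writing $V=(Vg^{-T})g^T$ likewise forces $C_l\supseteq C_m$. Thus $g\in\mathcal E$.

If no distinct supports are comparable, then $g$ is block diagonal over the modules and leaves each module unchanged. If $l\preceq m$ have distinct supports, replace $u_m$ by $u_m+u_l$ and $v_l$ by $v_l-v_m$. This changes the module containing $m$ by $u_lv_m^T\ne0$, and proves statement 2.

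For statement 3, let $\Pi=\operatorname{diag}(\Pi_{\rm row},\Pi_{\rm col})$ project onto the first summand. It is block diagonal, and $\Pi_{\rm row}UV^T=UV^T\Pi_{\rm col}$. Hence $\Pi_{\rm row}U=Ue$ and $\Pi_{\rm col}V=Ve^T$ for an idempotent $e$. The support argument above shows that $e\in\mathcal E$.

Let $e_0$ keep only the entries of $e$ between components with equal supports. This operation is an algebra homomorphism with nilpotent kernel. So $g=ee_0+(\mathrm{Id}-e)(\mathrm{Id}-e_0)$ is invertible in $\mathcal E$, and $eg=ge_0$. A further change of basis within each module makes $e_0$ diagonal. In the resulting factorization, $\Pi$ either fixes both factors of a component or annihilates both. Thus each component lies in one summand. ∎

### A.5 Proof of Proposition 3

The invertible elements of $\mathcal E$ act smoothly on the space $\mathcal P$ of Gram tuples, through $(U,V)\mapsto(Ug,Vg^{-T})$. For a partition of the components into two nonempty classes, let $\mathcal P_0\subseteq\mathcal P$ and $\mathcal E_0\subseteq\mathcal E$ consist of the elements that are block diagonal for the partition. By the last paragraph of Section A.4, every reducible tuple lies in the orbit of $\mathcal P_0$ for some partition. It suffices to show that each such orbit has measure zero.

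For components $l$ and $m$ in opposite classes, put

$$c_{lm}=|R_l\cap R_m|+|C_l\cap C_m|,\qquad h_{lm}=1\{l\preceq m\}+1\{m\preceq l\}.$$

The codimensions of $\mathcal P_0$ and $\mathcal E_0$ are $\sum c_{lm}$ and $\sum h_{lm}$, with sums over unordered pairs. The invertible elements of $\mathcal E_0$ preserve $\mathcal P_0$. Hence the map from (invertible element of $\mathcal E$, point of $\mathcal P_0$) to $\mathcal P$ has a differential of rank at most

$$\dim\mathcal E-\dim\mathcal E_0+\dim\mathcal P_0=\dim\mathcal P-\sum(c_{lm}-h_{lm}).$$

If $l\preceq m$, then $c_{lm}=|R_l|+|C_m|\ge2$. Thus $c_{lm}\ge h_{lm}$ always. Equality holds only if $c_{lm}=0$ or both supports are the same single block.

By connectedness, some pair in opposite classes has $c_{lm}>0$. If this pair has $c_{lm}=h_{lm}$, then both are supported on one block. Connectedness then supplies a component $k$ with a different support that shares that block's row set or column set. It lies in the class opposite to one of $l$ and $m$, and for that pair the inequality is strict.

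The rank is therefore less than $\dim\mathcal P$ everywhere. By Sard's theorem, the orbit has measure zero. ∎
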